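# The Limits of Treewidth Minimization for Ontology-Mediated Queries Under Guarded TGDs

Claude

*Autonomous unpublished manuscript*

## Abstract

An ontology-mediated query (OMQ) is uniformly $\mathbb{UCQ}_k$-equivalent if its actual query can be replaced by one of treewidth at most $k$ while the ontology is kept. Barceló, Dalmau, Feier, Lutz and Pieris (PODS 2020) state that, for guarded tuple-generating dependencies (TGDs), this is decidable in 2ExpTime when $k$ is at least the arity minus one. For smaller $k$, they conjecture that the new query may need double exponential size.

We show that the property is undecidable for every fixed $k\ge1$. This holds for Boolean OMQs with linear multi-head TGDs, ternary relations, and a data schema that is not full. The result refutes the above statement, and proves the conjecture with any computable function in place of the double exponential.

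We also determine how well the least treewidth can be approximated. For Boolean guarded OMQs whose data schema has arity $s\ge2$, the factor $s$ is achievable up to an additive constant, and no smaller factor is. Finally, if the ontology may be replaced by any guarded one, then the problem is decidable for Boolean OMQs, for all $k$ and all arities.

## 1 Introduction

An ontology given by TGDs adds facts, relation symbols and anonymous objects to a database. An ontology-mediated query $(\mathbf S,\Sigma,q)$ evaluates a union of conjunctive queries (UCQ) $q$ over this enriched database. Here $\Sigma$ is the ontology, and the data schema $\mathbf S$ lists the relations that the input may use. The cost of evaluation is governed by treewidth modulo equivalence. Grohe [11] proved this for conjunctive queries (CQs) of bounded arity. Barceló et al. [3] extended the fixed-parameter part of his theorem to OMQs with guarded TGDs, and Feier [9] gave another proof that also leads to a classification for unbounded arity. One would therefore like to compute an equivalent OMQ of least treewidth.

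**Two Ways to Lower the Treewidth.** The task comes in two versions [3, 4]. In the *uniform* version only $q$ may be rewritten, as is appropriate when the ontology belongs to the system and the query to a user. In the *non-uniform* version $\Sigma$ may be rewritten too.

**The Limits of Decidability.** Without an ontology, equivalence to a CQ of treewidth $k$ is NP-complete [8]. For the description logic $\mathcal{ELHI}_\bot$, the two versions coincide and are 2ExpTime-complete [4]. For TGDs used as integrity constraints, the analogous problem for generalized hypertreewidth is decidable under guarded TGDs and undecidable under Datalog rules [5].

For guarded OMQs over a schema $\mathbf T$, Theorem 5.1 and Proposition 5.2 of [3] state that the two versions coincide and are 2ExpTime-complete whenever $k\ge\mathsf{ar}(\mathbf T)-1$. For smaller $k$, Appendix C.5 of [3] proves an exponential lower bound on the size of the rewritten query and conjectures a double exponential one.

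Feier, Lutz and Przybyłko [10] later observed that changing the ontology can lower the treewidth. They obtain decidability when the ontology is kept and the data schema contains all relation symbols, and they leave the problem open without these assumptions. For Boolean queries, their notion of treewidth is that of [3].

**Our Results.** We settle the decidability of both versions for Boolean guarded OMQs.

1. For every fixed $k\ge1$, the uniform version is undecidable, even for linear TGDs over ternary schemas (Theorem 4.1). Thus the uniform part of [3, Theorem 5.1] fails for every $k\ge2$. Moreover, the size of the rewritten query has no computable bound (Corollary 4.4).

2. If the data schema has arity $s\ge2$ and treewidth $k$ is attainable, then an equivalent query of treewidth at most $s(k+1)-1$ can be computed without changing the ontology. The factor $s$ is optimal, even for linear TGDs of arity $s+1$ (Theorem 4.5).

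3. The non-uniform version is decidable, with no condition relating $k$ to the arity (Theorem 4.6).

These results do not contradict the tractability characterizations of [3], which only ask whether the width is bounded on a class of bounded arity.

The lower bounds rest on the following idea. An anonymous object can serve as an identifier for a tuple, so that one variable does the work of $s$. Our ontology also creates counterfeit identifiers, and a query of small treewidth can exclude them exactly when a given Turing machine halts.

We use three familiar tools: the simulation of a tape by two stacks, existential pebble games [13, 8], and unsatisfiable formulas on which such games need many pebbles [1]. An earlier undecidability result that compares chases of linear TGDs, for a different problem, is that of Jung, Lutz and Marcinkowski on conservative extensions [12].

## 2 Preliminaries

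We follow the notation of [3]. All OMQs in this paper are Boolean, and $[n]=\{1,\dots,n\}$.

**Instances and Queries.** A schema $\mathbf S$ is a finite set of relation symbols, and $\mathsf{ar}(\mathbf S)$ is their largest arity. An instance $I$ is a set of ground atoms, and a database is a finite instance. We write $\mathsf{dom}(I)$ for the elements of $I$, $I_{|Z}$ for its restriction to $Z$, and $I\to I'$ if there is a homomorphism. CQs are constant-free and are identified with their canonical databases. Empty conjunctions and disjunctions are admitted.

**Treewidth.** The treewidth of an instance or CQ is that of its Gaifman graph, but at least one. The class $\mathbb{UCQ}_k$ consists of the UCQs whose disjuncts have treewidth at most $k$. Suppose a sentence is built from atoms with $\wedge$ and $\exists$, and each subformula has at most $k+1$ free variables. Then it is equivalent to a CQ of treewidth at most $k$ [8], since its syntax tree gives a tree decomposition.

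**Tuple-generating Dependencies.** A TGD is a constant-free rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ whose body $\phi$ and head $\psi$ are conjunctions of atoms. It is *guarded* if its body is empty or has an atom containing all body variables. It is *linear* if its body is one atom. The corresponding classes are $\mathbb G$ and $\mathbb L\subseteq\mathbb G$.

The instance $\mathsf{chase}(D,\Sigma)$ results from applying every rule once to every match of its body, with fresh elements, called *nulls*, for $\bar z$. Every homomorphism from $D$ to a model of $\Sigma$ extends to $\mathsf{chase}(D,\Sigma)$.

**Ontology-mediated Queries.** In an OMQ $Q=(\mathbf S,\Sigma,q)$, both $\Sigma$ and $q$ are over a schema $\mathbf T\supseteq\mathbf S$. For an $\mathbf S$-database $D$, we write $D\models Q$ if $\mathsf{chase}(D,\Sigma)\models q$. Two OMQs with data schema $\mathbf S$ are equivalent, written $\equiv$, if they agree on all $\mathbf S$-databases.

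**Proposition 2.1** ([6, 2]). *Evaluation and equivalence of OMQs from $(\mathbb G,\mathbb{UCQ})$ are decidable.*

## 3 Semantic Tree-Likeness

**Definition 3.1** ([3]). A guarded OMQ $Q=(\mathbf S,\Sigma,q)$ is *$\mathbb{UCQ}_k$-equivalent* if $Q\equiv(\mathbf S,\Sigma',q')$ for some $\Sigma'\in\mathbb G$ and $q'\in\mathbb{UCQ}_k$. It is *uniformly $\mathbb{UCQ}_k$-equivalent* if one can take $\Sigma'=\Sigma$. We denote the least such $k\ge1$ by $\mathsf{stw}(Q)$ and $\mathsf{utw}(Q)$, respectively.

Clearly $\mathsf{stw}(Q)\le\mathsf{utw}(Q)$. The inequality can be strict [10]. The following example shows the mechanism that we shall exploit.

**Example 3.2.** Let $q$ be the CQ $\bigwedge_{1\le i<j\le4}E_{ij}(x_i,x_j)$, and let $\mathbf S$ consist of its six relations. As $q$ is a core, $\mathsf{utw}(\mathbf S,\emptyset,q)=3$. Let $\Sigma$ consist of
$$E_{12}(x,y)\to\exists w\,C_1(w,x),C_2(w,y),\qquad E_{34}(x,y)\to\exists w\,C_3(w,x),C_4(w,y).$$
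The $C_i$ are partial functions in the chase of every $\mathbf S$-database. Hence $(\mathbf S,\emptyset,q)\equiv(\mathbf S,\Sigma,q')$, where
$$q'=\exists w\,\exists w'\bigwedge_{i\in\{1,2\},\,j\in\{3,4\}}\exists x\,\exists y\,\big(C_i(w,x)\wedge E_{ij}(x,y)\wedge C_j(w',y)\big).$$
This CQ consists of four parallel paths, so it has treewidth two. ∎

The example locates the gap in [3]. Appendix C.3 there uses that OMQs from $(\mathbb G,\mathbb{UCQ}_k)$ are preserved when a database is unraveled to treewidth $k$. But no unraveling of $q$ to treewidth two satisfies $(\mathbf S,\Sigma,q')$.

## 4 Our Results in a Nutshell

### 4.1 The Uniform Case

**Theorem 4.1 (Main Result I).** *Fix $k\ge1$. Uniform $\mathbb{UCQ}_k$-equivalence is r.e.-complete, and hence undecidable, for Boolean OMQs from $(\mathbb L,\mathbb{CQ})$ over schemas of arity three. This holds for a fixed data schema and a fixed actual query.*

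For membership, enumerate the candidate queries and apply Proposition 2.1. Hardness follows from the next two statements, with $s=2$ in the second. Throughout, "halts" refers to the empty input.

**Proposition 4.2.** *There are a data schema $\mathbf S$ and a CQ $q$ with the following property. From a Turing machine $M$ one can compute $\Sigma\in\mathbb L$, over a schema of arity three, such that $\mathsf{utw}(\mathbf S,\Sigma,q)=1$ iff $M$ halts.*

**Theorem 4.3.** *Fix $s,k\ge2$. There are a data schema $\mathbf S$ of arity $s$ and a CQ $q$ with the following property. From a Turing machine $M$ one can compute $\Sigma\in\mathbb L$, over a schema of arity $s+1$, such that for $Q=(\mathbf S,\Sigma,q)$:*

1. *if $M$ halts, then $Q\equiv(\mathbf S,\Sigma,p)$ for a single CQ $p$ of treewidth at most $k$;*
2. *if $M$ does not halt, then $\mathsf{utw}(Q)=s(k-1)+1$.*

The conjecture of [3] on the size of rewritings follows in a strong form.

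**Corollary 4.4.** *Let $k\ge1$ and let $f$ be computable. There is a uniformly $\mathbb{UCQ}_k$-equivalent $Q=(\mathbf S,\Sigma,q)\in(\mathbb L,\mathbb{CQ})$ such that every $q'\in\mathbb{UCQ}_k$ with $Q\equiv(\mathbf S,\Sigma,q')$ has a disjunct of size greater than $f(\|Q\|)$. The schema $\mathbf T$ of $Q$ can be chosen of arity three, or of arity $k+2$, in which case $k<\mathsf{ar}(\mathbf T)-1$.*

*Proof.* Otherwise we could list finitely many candidates $q'$ and test each by Proposition 2.1. This contradicts Proposition 4.2 if $k=1$, and Theorem 4.3 with $s=2$ or $s=k+1$ if $k\ge2$. ∎

The gap in Theorem 4.3 is optimal up to an additive term that depends only on $s$.

**Theorem 4.5 (Main Result II).** *Fix $s\ge2$.*

1. *Given a Boolean $Q=(\mathbf S,\Sigma,q)\in(\mathbb G,\mathbb{UCQ})$ with $\mathsf{ar}(\mathbf S)\le s$, one can compute a UCQ $q'$ with $Q\equiv(\mathbf S,\Sigma,q')$ whose treewidth is at most*
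$$s(\mathsf{stw}(Q)+1)-1\ \le\ s(\mathsf{utw}(Q)+1)-1.$$
2. *Let $\gamma<s$ and $\delta$ be constants. No algorithm computes, for all such $Q$, a number between $\mathsf{utw}(Q)$ and $\gamma\cdot\mathsf{utw}(Q)+\delta$. This holds even for linear TGDs of arity $s+1$.*

For item (2), choose $k\ge2$ with $\gamma k+\delta\le s(k-1)$ and apply Theorem 4.3.

### 4.2 The Non-uniform Case

**Theorem 4.6 (Main Result III).** *Given a Boolean OMQ $Q\in(\mathbb G,\mathbb{UCQ})$ and $k\ge1$, it is decidable whether $Q$ is $\mathbb{UCQ}_k$-equivalent.*

**The Rest of the Paper.** Section 5 proves Proposition 4.2 and Theorem 4.3. Section 6 proves Theorems 4.5(1) and 4.6. Each section relies on one technical lemma, which is proved in the appendix.

## 5 Keeping the Ontology

### 5.1 A Crucial Lemma

Let $\Delta$ be a finite alphabet. A *move* is a push $+a$ or a pop $-a$, where $a\in\Delta$. The push appends $a$ to a word. The pop applies only to words ending in $a$, and removes that letter. We write $\pi\mu$ for the result of applying the move $\mu$ to $\pi\in\Delta^*$.

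A *coloured graph* has a set of *start vertices* and directed edges, each with a letter $a\in\Delta$ and a colour $c\in\{0,1\}$. If there is an $(a,c)$-edge from $v$ to $v'$, then $v'$ is a *$(+a,c)$-neighbour* of $v$, and $v$ is a *$(-a,c)$-neighbour* of $v'$.

A *block* $B$ is a finite coloured graph with a *root* and some further vertices called *ports*. Neither the root nor the ports are start vertices. The *unfolding* of $B$ is obtained by gluing a fresh copy of $B$, at its root, to every port, and repeating this forever.

A set $W$ of pairs $(\pi,v)$, with $\pi\in\Delta^*$ and $v$ a vertex, is *closed* if:

- $(\varepsilon,v)\in W$ only when $v$ is a start vertex;
- for every $(\pi,v)\in W$, every move $\mu$ applicable to $\pi$, and every colour $c$, some $(\mu,c)$-neighbour $v'$ of $v$ has $(\pi\mu,v')\in W$.

**Lemma 5.1.** *From a Turing machine $M$ one can compute an alphabet $\Delta$ and a block $B$ whose unfolding $J$ has the following properties.*

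1. *If $M$ halts, there are moves $\mu_1,\dots,\mu_L$ and vertex sets $V_0,\dots,V_L$ such that:*
   - *the moves can be applied in turn to $\varepsilon$, and $\mu_L$ is a pop;*
   - *$V_0$ is the set of start vertices, and $V_L=\emptyset$;*
   - *for each $t<L$ and $v\in V_t$, there is a colour $c$ such that all $(\mu_{t+1},c)$-neighbours of $v$ lie in $V_{t+1}$.*
2. *If $M$ does not halt, then $J$ has a non-empty closed set.*

The proof is in Appendix A. It views $\pi$ and $v$ as two stacks, and uses colour 0 to control pushes and colour 1 to control pops. For the rest of this section, fix $M$, $\Delta$, $B$ and $J$.

### 5.2 The Case $k=1$

We prove Proposition 4.2. Let $\mathbf S$ consist of a ternary $A$ and a unary $F$, and let $q=\exists xyz\,A(x,y,z)$. Write $\mathit{Step}_{a,c}(u,u')$ for $\exists e\,(\mathit{In}_{a,c}(u,e)\wedge \mathit{Out}_{a,c}(e,u'))$. The ontology has the rules
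$$\begin{aligned}
A(x,y,z)&\to \mathit{Start}(x),\,G(x,y,z),\\
G(u,y,z)&\to\exists u'\,G(u',y,z),\,\mathit{Step}_{a,0}(u,u'),\,\mathit{Step}_{a,1}(u,u')\qquad(a\in\Delta),\\
F(x)&\to\exists u\,H(u).
\end{aligned}$$
One more rule has the body $H(u_{\rm root})$ and an existential variable $u_v$ for every other vertex $v$ of $B$. Its head contains $\mathit{Step}_{a,c}(u_v,u_{v'})$ for every $(a,c)$-edge from $v$ to $v'$, $\mathit{Start}(u_v)$ for every start vertex, and $H(u_v)$ for every port.

Thus an $A$-atom generates the tree $\Delta^*$ with each edge replaced by two paths, and an $F$-atom generates a subdivided copy of $J$. The OMQ holds exactly on the databases that contain an $A$-atom.

**If $M$ halts.** Let $\varphi_L$ be true. For $t<L$, let $\varphi_t(u)$ say, using $\mathit{Step}$, that for both colours $c$ some $(\mu_{t+1},c)$-neighbour of $u$ satisfies $\varphi_{t+1}$. Then $p=\exists u\,(\mathit{Start}(u)\wedge\varphi_0(u))$ is a tree-shaped CQ, and it holds whenever there is an $A$-atom.

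If there is none, a match of $p$ lies in a copy of $J$. By induction on $t$, some vertex of $V_t$ satisfies $\varphi_t$. This contradicts $V_L=\emptyset$. So $p$ can replace $q$.

**If $M$ does not halt.** Let $I=\mathsf{chase}(q,\Sigma)$, and let $p\to I$ be a CQ of treewidth one. It suffices to show that $p$ maps to the subdivided $J$, since then $p$ also holds on a database consisting of one $F$-atom.

Every ternary atom of $I$ has three distinct arguments, so $p$ has no ternary atom. The binary part of $I$ has no loops and at most one atom on any two elements. Hence $p$ is a forest with one binary atom per edge.

Take a non-empty closed set $W$. Extend it by relating the colour-$c$ midpoint between $\pi$ and $\pi a$ to the midpoint of every $(a,c)$-edge from $v$ to $v'$ with $(\pi,v),(\pi a,v')\in W$. By closedness, every element of the binary part of $I$ has a partner, and $\mathit{Start}$ is preserved. Moreover, every binary atom at an element can be matched at each of its partners so that the other endpoints are again related. We can therefore map the forest $p$ edge by edge. ∎

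### 5.3 The Reduction for $k\ge2$

The preceding argument hides the ternary atoms from the query. This is no longer possible once $k\ge\mathsf{ar}(\mathbf T)-1$. We now represent the two colours by two database elements. The query will ensure that a counterfeit identifier either does no harm or exhibits both colours.

**The Query.** Let $d=s-1$, $m=k-1$ and $n=ms+1$. Take the $n$ variables
$$X=\{x_*\}\cup\{x_{i,\ell}\mid i\in[m],\ 0\le\ell\le d\},$$
and a variable $y_\sigma$ for each $\sigma:X\to\{0,1\}$. Let $q$ be the Boolean CQ
$$\bigwedge_{i\in[m]}R(x_{i,0},\dots,x_{i,d})\ \wedge\ \bigwedge_{\sigma}\bigwedge_{x\in X}E_{\sigma,x}(y_\sigma,x).$$
The data schema $\mathbf S$ consists of $R$, the $E_{\sigma,x}$, and a binary $F$. The bags $X\cup\{y_\sigma\}$ show that $q$ has treewidth at most $n$.

**The Ontology.** Let $\bar x=x_1,\dots,x_d$, and let $\ell$ range over $[d]$. The first four rules give each $R$-tuple $d$ nested levels of identifiers:
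$$\begin{aligned}
&(1)&R(x_0,\bar x)&\to\exists u\,G_1(\bar x,x_0,u),\,\mathit{Start}_1(u)\\
&(2)&G_\ell(\bar x,z,u)&\to\exists u'\,G_\ell(\bar x,z,u'),\,N_a(x_\ell,u,u')&&(a\in\Delta)\\
&(3)&G_\ell(\bar x,z,u)&\to\exists u'\,G_{\ell+1}(\bar x,u,u'),\,\mathit{Start}_{\ell+1}(u')&&(\ell<d)\\
&(4)&G_\ell(\bar x,z,u)&\to \mathit{Up}(u,z),\,\mathit{Val}(u,x_\ell).
\end{aligned}$$
The other rules create the counterfeits. Here $c_0,\dots,c_d$ range over $\{0,1\}$:
$$\begin{aligned}
&(5)&F(b_0,b_1)&\to R(b_{c_0},\dots,b_{c_d})\\
&(6)&F(b_0,b_1)&\to\exists u\,H_1(b_0,b_1,b_0,u)\\
&(7)&H_\ell(b_0,b_1,z,u_{\rm root})&\to\exists(u_v)_{v\ne\rm root}\ \psi_\ell\\
&(8)&K_\ell(b_0,b_1,z,u)&\to G_\ell(b_{c_1},\dots,b_{c_d},z,u)\\
&(9)&K_\ell(b_0,b_1,z,u)&\to\exists u'\,H_{\ell+1}(b_0,b_1,u,u')&&(\ell<d).
\end{aligned}$$
The head $\psi_\ell$ consists of:

- $N_a(b_c,u_v,u_{v'})$ for every $(a,c)$-edge from $v$ to $v'$ in $B$;
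- $\mathit{Start}_\ell(u_v)$ for every start vertex $v$;
- $H_\ell(b_0,b_1,z,u_v)$ for every port $v$;
- $K_\ell(b_0,b_1,z,u_v)$ for every vertex $v$ of $B$.

In $H_1$ and $K_1$, the third argument always equals the first. We omit it, reading $z$ as $b_0$ in the rules concerned. All arities are then at most $s+1$, including when $s=2$. Let $Q=(\mathbf S,\Sigma,q)$.

**The Shape of the Chase.** Consider $\mathsf{chase}(D,\Sigma)$ for an $\mathbf S$-database $D$. Every null $u$ occurs in some atom $G_\ell(\bar a,z,u)$, and $\ell$ and $z$ depend only on $u$. We call them the *level* and the *parent* of $u$. The *values* of $u$ are its $\mathit{Val}$-successors.

Nulls created by (1)–(3) are *honest*, and the others are *decoys*. Each application of (6) or (9) starts a copy of $J$. The vertices of this copy are decoys with a common level, a common parent, and a common pair $(b_0,b_1)$.

**Lemma 5.2.** *The following hold in $\mathsf{chase}(D,\Sigma)$.*

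1. *$\mathit{Up}$ maps each null to its parent and to nothing else. The nulls in an $N_a$-atom have the same level and parent.*
2. *An honest null has one value. The values of a decoy are $b_0$ and $b_1$.*
3. *$\mathit{Start}_\ell$ holds only at nulls of level $\ell$. If such a null is a decoy, it is a start vertex of its copy of $J$.*
4. *If $N_a(b,u,u')$ holds and $u'$ is a decoy, then $u$ is a decoy in the same copy of $J$. If also $b_0\ne b_1$ and $b=b_c$, then this copy has an $(a,c)$-edge from $u$ to $u'$.*
5. *Suppose that, for each $\ell\in[d]$, the null $u_\ell$ has level $\ell$, parent $u_{\ell-1}$ and a value $a_\ell$. Then $R(u_0,a_1,\dots,a_d)$ holds.*

*Proof.* Items (1)–(4) can be read off the rules, since $D$ uses only $\mathbf S$. For (5), every null descends from a unique application of rule (1) or (6), and $u_1,\dots,u_d$ descend from the same one. In the case of rule (1), $R(u_0,a_1,\dots,a_d)$ is the triggering atom. In the case of rule (6), all of $u_0,a_1,\dots,a_d$ lie in $\{b_0,b_1\}$, and rule (5) gives the atom. ∎

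We also need an explicit description of $I=\mathsf{chase}(q,\Sigma)$. Its nulls of level $\ell$ are the tuples $(i,\pi_1,\dots,\pi_\ell)$ with $i\in[m]$ and $\pi_j\in\Delta^*$. Such a null has value $x_{i,\ell}$. Its parent is $(i,\pi_1,\dots,\pi_{\ell-1})$, or $x_{i,0}$ if $\ell=1$. It satisfies $\mathit{Start}_\ell$ iff $\pi_\ell=\varepsilon$. The atoms $N_a(x_{i,\ell},\cdot,\cdot)$ append $a$ to $\pi_\ell$.

### 5.4 Correctness When $M$ Halts

Take $\mu_t$ and $V_t$ from Lemma 5.1(1). Let $\mathit{Move}_t(x,u,u')$ be $N_a(x,u,u')$ if $\mu_t=+a$, and $N_a(x,u',u)$ if $\mu_t=-a$.

**The New Query.** We use one identifier $w_i$ for each $R$-atom of $q$, and read its values anew for each $\sigma$. If two readings disagree at some level, we make one more move at that level and restart everything that comes after it.

Call the pairs $(i,\ell)\in[m]\times[d]$ *tracks*, and order them lexicographically. A *progress sequence* $\bar t$ assigns a number $t_{i,\ell}\in\{0,\dots,L\}$ to each track in a non-empty initial segment. Only its last entry may be $L$. Let $\bar t0$ be $\bar t$ extended by an entry 0. Let $\bar t[i,\ell]$ be $\bar t$ cut off after track $(i,\ell)$, with that entry increased by one.

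For a formula $\theta(u)$, put $\theta(w{\uparrow}0)=\theta(w)$ and $\theta(w{\uparrow}(j+1))=\exists w'\,(\mathit{Up}(w,w')\wedge\theta(w'{\uparrow}j))$.

For $\bar t$ with last track $(i,\ell)$, we define a formula $P_{\bar t}(w_1,\dots,w_i)$. It is true if the last entry of $\bar t$ is $L$. Otherwise there are three cases.

(a) If $\ell<d$, it is $\exists u\,\big(\mathit{Start}_{\ell+1}(u)\wedge \mathit{Up}(u,w_i)\wedge P_{\bar t0}(w_1,\dots,w_{i-1},u)\big)$.

(b) If $\ell=d$ and $i<m$, it is $\exists u\,\big(\mathit{Start}_1(u)\wedge P_{\bar t0}(w_1,\dots,w_i,u)\big)$.

(c) If $\bar t$ covers all tracks, it is
$$\exists x'\bigwedge_\sigma\exists y\,\Big(E_{\sigma,x_*}(y,x')\wedge\bigwedge_{i\in[m]}\bigwedge_{\ell=0}^{d}\theta^\sigma_{i,\ell}\big(w_i{\uparrow}(d-\ell)\big)\Big).$$
Here $\theta^\sigma_{i,0}(u)=E_{\sigma,x_{i,0}}(y,u)$. For $\ell\ge1$, the formula $\theta^\sigma_{i,\ell}(u)$ is
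$$\exists x\,\Big(\mathit{Val}(u,x)\wedge E_{\sigma,x_{i,\ell}}(y,x)\wedge\exists u'\big(\mathit{Move}_{t_{i,\ell}+1}(x,u,u')\wedge P_{\bar t[i,\ell]}(w_1,\dots,w_{i-1},u')\big)\Big).$$

Both $\bar t0$ and $\bar t[i,\ell]$ come after $\bar t$ in the lexicographic order, and there are finitely many progress sequences. So the recursion ends. Let
$$p=\exists u\,(\mathit{Start}_1(u)\wedge P_{0}(u)).$$

Each subformula has at most $m+2=k+1$ free variables. This is clear in (a) and (b). The outer part of (c) uses $w_1,\dots,w_m,x',y$. A subformula of $\theta^\sigma_{i,\ell}(w_i{\uparrow}(d-\ell))$ outside the recursive call uses $w_1,\dots,w_{i-1}$ and at most three more variables: $y$ and two consecutive ancestors, or $y,u,x$, or $x,u,u'$. Hence $p$ is a CQ of treewidth at most $k$.

**Completeness.** The query $p$ holds in $I$. Interpret $w_i$ by the null $(i,\pi_1,\pi_2,\dots)$ in which $\pi_\ell$ is the result of the first $t_{i,\ell}$ moves. Interpret $x'$, $y$ and $x$ by $x_*$, $y_\sigma$ and $x_{i,\ell}$. If $D\models Q$, then $I\to\mathsf{chase}(D,\Sigma)$, so $p$ holds there too.

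**Soundness.** Fix an $\mathbf S$-database $D$. For $t<L$, call a null *$t$-good* if it is honest, or is a decoy that lies in $V_t$ in its copy of $J$. By Lemma 5.2(3), every null satisfying some $\mathit{Start}_\ell$ is 0-good. We count a null among its own ancestors.

**Lemma 5.3.** *Let $\bar t$ have last track $(i,\ell)$ and all entries below $L$. Suppose $P_{\bar t}(w_1,\dots,w_i)$ holds in $\mathsf{chase}(D,\Sigma)$, where $w_1,\dots,w_{i-1}$ have level $d$ and $w_i$ has level $\ell$. Suppose also that, for each track $(i',\ell')$ of $\bar t$, the ancestor of $w_{i'}$ of level $\ell'$ is $t_{i',\ell'}$-good. Then $D\models Q$.*

*Proof.* We use downward induction on the lexicographic order. In cases (a) and (b), the witness for $u$ is 0-good, and the induction hypothesis applies to $\bar t0$.

In case (c), fix witnesses for the quantifiers. Let $u_{i,\ell}$ be the ancestor of $w_i$ of level $\ell$, and let $u_{i,0}$ be the parent of $u_{i,1}$. Let $a^\sigma_{i,\ell}$ be the witness for $x$ in $\theta^\sigma_{i,\ell}$. It is a value of $u_{i,\ell}$.

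Suppose first that no $a^\sigma_{i,\ell}$ depends on $\sigma$. Map $x_{i,\ell}$ to this common value and $x_{i,0}$ to $u_{i,0}$. Map $x_*$ and the $y_\sigma$ to the witnesses for $x'$ and $y$. The $E$-atoms of $q$ hold by (c), and the $R$-atoms hold by Lemma 5.2(5). Thus $D\models Q$.

Otherwise, two different witnesses occur on some track $(i,\ell)$. Then $u_{i,\ell}$ is a decoy with $b_0\ne b_1$, and both $b_0$ and $b_1$ occur as witnesses. Put $t=t_{i,\ell}$. Since $u_{i,\ell}\in V_t$, there is a colour $c$ for which all its $(\mu_{t+1},c)$-neighbours lie in $V_{t+1}$. Choose $\sigma$ with $a^\sigma_{i,\ell}=b_c$, and let $u'$ be the corresponding witness.

By Lemma 5.2(4), either $u'$ is a decoy in $V_{t+1}$, or $\mu_{t+1}$ is a push and $u'$ is honest. Both possibilities imply $t+1<L$, and in both $u'$ is $(t+1)$-good. As $u'$ has the same level and parent as $u_{i,\ell}$, the induction hypothesis applies to $\bar t[i,\ell]$. ∎

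Applied to the sequence $0$, the lemma shows that $\mathsf{chase}(D,\Sigma)\models p$ implies $D\models Q$. This proves Theorem 4.3(1).

### 5.5 Correctness When $M$ Does Not Halt

**A Database That Falsifies $Q$.** Let $D^-$ have the elements $0$, $1$, and the pairs $(\sigma,x')$ with $x'\in X$. Its atoms are $F(0,1)$, $F(1,0)$, and
$$E_{\sigma,x}\big((\sigma,x'),b\big)\qquad\text{for }b\in\{0,1\}\text{ with }x'\ne x\text{ or }b\ne\sigma(x).$$
This encodes the unsatisfiable formula consisting of all $2^n$ full clauses over $X$. A match of $q$ in $\mathsf{chase}(D^-,\Sigma)$ would restrict to some $\sigma:X\to\{0,1\}$ and send $y_\sigma$ to some $(\sigma,x')$. But the atom $E_{\sigma,x'}((\sigma,x'),\sigma(x'))$ is absent. Hence $D^-\not\models Q$.

We show that every CQ of treewidth below $n$ that maps to $I$ also maps to $I^-=\mathsf{chase}(D^-,\Sigma)$.

**Runs and Plans.** Let $W$ be a non-empty closed set. A *run of colour $c$* is a map $g$ from $\Delta^*$ to the vertices of $J$ such that, for all $\pi$ and $a$, we have $(\pi,g(\pi))\in W$ and there is an $(a,c)$-edge from $g(\pi)$ to $g(\pi a)$. Since $\Delta^*$ is a tree, closedness lets us grow a run outwards from any pair in $W$. Therefore:

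$(*)$ Runs of both colours exist. For every run $g$ and word $\pi$, some run of the other colour agrees with $g$ at $\pi$.

The decoys of level $\ell$ in $I^-$ can be written $[b,v_1,\dots,v_\ell]$. Here $F(b,1-b)$ is the atom they descend from, and the $v_j$ are vertices of $J$. In these copies of $J$, colour $c$ is represented by the element $b\oplus c$.

A *plan* consists of an assignment $\alpha:X\to\{0,1\}$ and, for every tuple $\omega=(i,\pi_1,\dots,\pi_{\ell-1})$ with $\ell\in[d]$, a run $g_\omega$ of colour $\alpha(x_{i,0})\oplus\alpha(x_{i,\ell})$. A plan defines a map $f$ by $f(x)=\alpha(x)$ for $x\in X$, and
$$f(i,\pi_1,\dots,\pi_\ell)=\big[\alpha(x_{i,0}),\ g_{(i)}(\pi_1),\ \dots,\ g_{(i,\pi_1,\dots,\pi_{\ell-1})}(\pi_\ell)\big].$$
This map sends every atom of $I$ other than the $E$-atoms into $I^-$. For $R$, this follows from rule (5). For $G_\ell$, $\mathit{Up}$ and $\mathit{Val}$, it follows from rules (8) and (4). For $\mathit{Start}_\ell$ and $N_a$, it follows from the definition of a run.

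A *position* on a finite set $Z\subseteq\mathsf{dom}(I)$ is a map $\phi:Z\to\mathsf{dom}(I^-)$ such that, for some plan:

- each $y_\sigma\in Z$ is sent to a pair $(\sigma,x)$ with $\alpha(x)\ne\sigma(x)$;
- $\phi$ agrees with $f$ on the rest of $Z$.

A position is a homomorphism from $I_{|Z}$ to $I^-$. The empty map is a position, and so is every restriction of a position.

**Lemma 5.4.** *If $|Z|<n$, then every position on $Z$ extends to a position on $Z\cup\{z\}$, for every $z\in\mathsf{dom}(I)$.*

*Proof.* Fix a plan witnessing the position $\phi$. This plan already gives the extension unless $z=y_\sigma$ with $\sigma=\alpha$. In that case we flip one bit of $\alpha$ without disturbing $\phi$.

Let $Z_i$ be the set of nulls in $Z$ with first component $i$. Call the following variables *locked*:

- those in $Z\cap X$;
- those that occur as the second component of $\phi(y_\tau)$ for some $y_\tau\in Z$;
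- $x_{i,0}$, if $Z_i\ne\emptyset$;
- $x_{i,\ell}$ with $\ell\ge1$, if two nulls in $Z_i$ of level at least $\ell$ agree on $\pi_1,\dots,\pi_{\ell-1}$ and differ on $\pi_\ell$.

The prefixes of the tuples in a non-empty $Z_i$ form a tree with at most $|Z_i|$ leaves. This tree has at most $|Z_i|-1$ branching nodes, so $Z_i$ locks at most $|Z_i|$ variables. In total at most $|Z|<n$ variables are locked.

Choose an unlocked $x\in X$ and flip $\alpha(x)$. Adjust the runs as follows.

- If $x=x_*$, no change is needed.
- If $x=x_{i,0}$, then $Z_i=\emptyset$. Replace all runs with first index $i$ by arbitrary runs of the other colour.
- If $x=x_{i,\ell}$ with $\ell\ge1$, consider each $\omega=(i,\pi_1,\dots,\pi_{\ell-1})$. There is at most one word $\pi$ such that $(\omega,\pi)$ is a prefix of a tuple in $Z_i$. By $(*)$, replace $g_\omega$ by a run of the other colour, which agrees with $g_\omega$ at $\pi$ if $\pi$ exists.

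The new plan still witnesses $\phi$, and we can send $y_\sigma$ to $(\sigma,x)$. ∎

Let $h$ map a CQ $p$ to $I$, and take a rooted tree decomposition of $p$ with bags of size at most $n$. Proceeding downwards, use Lemma 5.4 to choose for each bag $\beta$ a position $\phi_\beta$ on $h(\beta)$. Choose it to agree with the position of the parent bag $\beta'$ on $h(\beta\cap\beta')$. The maps $\phi_\beta\circ h$ then combine to a homomorphism from $p$ to $I^-$.

If $Q\equiv(\mathbf S,\Sigma,q')$, then some disjunct of $q'$ maps to $I$ and none maps to $I^-$. That disjunct has treewidth at least $n$. Hence $\mathsf{utw}(Q)=n=s(k-1)+1$, which completes the proof of Theorem 4.3. ∎

## 6 Changing the Ontology

We now describe exactly what identifiers can achieve when the ontology is ours to choose. The description also bounds what they can achieve under a given ontology.

**Guarded Sets.** A set of elements is *guarded* in an instance if it is empty or contained in the elements of one atom. An instance is *acyclic* if it has a tree decomposition whose bags are guarded.

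For $\Sigma\in\mathbb G$, let $D^+=\mathsf{chase}(D,\Sigma)_{|\mathsf{dom}(D)}$. By induction on the chase, $D^+$ has the same guarded sets as $D$. For a guarded set $g$, let $C_g=\mathsf{chase}(D^+_{|g},\Sigma)$, where distinct $C_g$ have disjoint nulls. We use two standard facts.

**(G1)** *The instance $\mathsf{chase}(D,\Sigma)$ maps to $\bigcup_gC_g$, identically on $\mathsf{dom}(D)$* (compare [6]).

Indeed, the union contains $D$. Suppose that a rule body matches in the union with its guard in $C_g$. Each matched atom either contains a null of $C_g$ or belongs to $D^+_{|g}$. So the whole match lies in $C_g$, and the union is a model of $\Sigma$.

**(G2)** *For every guarded set $g$ of an $\mathbf S$-database $D$, there is an acyclic $\mathbf S$-database $U_g$ in which $g$ is guarded, which maps to $D$ identically on $g$, and whose chase contains $D^+_{|g}$.*

One takes a finite part of the guarded unraveling; see [3, Appendix D] and [9, Section 3.2]. In the presence of 0-ary predicates, every connected component of $D$ is unraveled.

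**Sketches.** The next definition abstracts Example 3.2. A vertex with a singleton label stands for an ordinary variable, and a vertex with a larger label stands for an identifier.

**Definition 6.1.** A *$k$-sketch* of a finite instance $A$ has two components.

The first is a finite family of *parts* $B_j\subseteq\mathsf{dom}(A)$ with *interfaces* $g_j\subseteq B_j$, all possibly empty, such that:

- every atom of $A$ lies within a part;
- $B_i\cap B_j\subseteq g_i\cap g_j$ for $i\ne j$;
- each $A_{|B_j}$ is acyclic, and $g_j$ is guarded in it.

The second is a finite graph $\mathcal H$ of treewidth at most $k$, in which each vertex $v$ is labelled by a subset $\chi(v)$ of some interface, such that:

- **(K1)** for each element $a$, the vertices whose label contains $a$ induce a connected subgraph;
- **(K2)** each interface is contained in one label, or in the union of the labels of a clique whose labels have size at most one.

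**Lemma 6.2.** *Let $k,s\ge1$ and $\Sigma\in\mathbb G$.*

1. *It is decidable whether a finite instance has a $k$-sketch.*
2. *A database of arity at most $s$ with a $k$-sketch has treewidth at most $s(k+1)-1$.*
3. *If $Q'\in(\mathbb G,\mathbb{UCQ}_k)$ has data schema $\mathbf S$ and $D\models Q'$, then there is an $\mathbf S$-database $D^*$ with a $k$-sketch such that $D^*\to D$ and $D^*\models Q'$.*
4. *If every disjunct of a UCQ $q'$ has a $k$-sketch, then $(\mathbf S,\Sigma,q')$ is $\mathbb{UCQ}_k$-equivalent.*
5. *Suppose that $\Sigma$ has rules projecting every relation of $\mathbf S$ to every non-empty set of its positions. If an $\mathbf S$-database $D$ has a $k$-sketch, then so does every restriction $D^+_{|Z}$.*

The proof is in Appendix B.

**The Algorithms.** Let $Q=(\mathbf S,\Sigma,q)$ be over $\mathbf T$, with $\mathsf{ar}(\mathbf S)\le s$. Let $e$ be the largest number of atoms in a disjunct of $q$. Let $\mathcal P$ be the set of CQs $p$ over $\mathbf T$, up to renaming, that have at most $se$ variables and satisfy $\mathsf{chase}(p,\Sigma)\models q$. This set is finite and computable. For $\mathcal P'\subseteq\mathcal P$, put $Q[\mathcal P']=(\mathbf S,\Sigma,\bigvee\mathcal P')$. Every database satisfying $Q[\mathcal P']$ satisfies $Q$.

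Assume that $\mathsf{stw}(Q)\le k$ and $D\models Q$. Lemma 6.2(3) gives a database $D^*\to D$ that satisfies $Q$ and has a $k$-sketch. By (G1) for $D^*$, a disjunct of $q$ maps to the union of at most $e$ instances $C_g$. Let $Z$ be the union of these sets $g$, and let $p_D=(D^*)^+_{|Z}$. Then
$$p_D\in\mathcal P\qquad\text{and}\qquad p_D\to\mathsf{chase}(D,\Sigma).\tag{$**$}$$

*Proof of Theorem 4.6.* Add to $\Sigma$ the projection rules of Lemma 6.2(5), with fresh head predicates. This preserves equivalence. Let $\mathcal P'$ consist of the members of $\mathcal P$ that have a $k$-sketch. It is computable by Lemma 6.2(1).

If $\mathsf{stw}(Q)\le k$, then every $p_D$ lies in $\mathcal P'$ by Lemma 6.2(5), so $Q\equiv Q[\mathcal P']$ by $(**)$. Conversely, $Q\equiv Q[\mathcal P']$ implies $\mathsf{stw}(Q)\le k$ by Lemma 6.2(4). This equivalence is decidable by Proposition 2.1. ∎

*Proof of Theorem 4.5(1).* Compute $k=\mathsf{stw}(Q)$ by Theorem 4.6, and leave $\Sigma$ unchanged. The Gaifman graph of $p_D$ is a subgraph of that of $D^*$. By Lemma 6.2(2), it has treewidth at most $s(k+1)-1$. By $(**)$, we can take as $q'$ the disjunction of all members of $\mathcal P$ of at most this treewidth. ∎

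## 7 Conclusions and Future Work

For Boolean guarded OMQs, the least attainable treewidth is computable when the ontology may change. When the ontology must be kept, it is not computable, and the best possible approximation factor is the arity of the data schema, provided this arity is at least two.

Our reductions use ternary relations, and the uniform problem over binary schemas remains open. Theorem 4.6 gives no complexity bound, so we do not know whether the 2ExpTime bound stated in [3] holds for the non-uniform problem. We have also not treated answer variables in the upper bounds.

## A Proof of Lemma 5.1

**Two Stacks.** An *instruction* over an alphabet $\Gamma$ is a tuple $o=(\lambda,\lambda',\gamma,\gamma')$ with $\lambda,\lambda'\in\Gamma^*$ and $\gamma,\gamma'\in\Gamma\cup\{\varepsilon\}$. It rewrites a pair of words $(\pi\lambda,\beta\gamma)$ to $(\pi\lambda',\beta\gamma')$.

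Keep the two halves of the tape of $M$ on the two stacks, above end markers, and keep the state on top of the first stack. This standard simulation gives a finite set $O$ of instructions and letters $\mathsf i,\mathsf h\in\Gamma$ with the following property: $M$ halts iff $(\mathsf i,\varepsilon)$ can be rewritten to a pair whose first word ends in $\mathsf h$.

Let $\triangleright$ and $\#$ be new symbols, and let $\Delta=\Gamma\cup O\cup\{\triangleright\}$. Put $\mathsf{col}(+a)=0$ and $\mathsf{col}(-a)=1$.

**Vertices and Arrows.** We describe $J$ directly. It has a *hub* $\langle\beta\rangle$ for each $\beta\in(\Gamma\cup\{\#\})^*$. Each such word $\beta$ *owns* the following vertices:

- the hubs $\langle\beta\gamma\rangle$ for $\gamma\in\Gamma\cup\{\#\}$;
- a sink $\bot_\beta$ and an entry vertex $e_\beta$;
- two start vertices $z^0_\beta$ and $z^1_\beta$;
- the inner vertices of the paths defined next.

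We use auxiliary *arrows* labelled by moves. There is an arrow labelled $+\mathsf i$ from $e_\beta$ to $\langle\beta\#\rangle$. For each $o=(\lambda,\lambda',\gamma,\gamma')\in O$, there is a path of arrows from $\langle\beta\gamma\rangle$ to $\langle\beta\gamma'\rangle$ through fresh inner vertices. Its labels push $o$, pop $o$, pop the letters of $\lambda$ from right to left, and push the letters of $\lambda'$.

No vertex has two outgoing arrows with the same label. Say that $v$ *controls* $\mu$ if an arrow labelled $\mu$ leaves $v$, or if $v$ is a hub and $\mu=-\mathsf h$. No vertex controls $-\triangleright$.

**Edges.** The graph $J$ has exactly the edges required by the following conditions.

- **(E1)** If an arrow labelled $\mu$ leads from $v$ to $v'$, then $v'$ is a $(\mu,\mathsf{col}(\mu))$-neighbour of $v$.
- **(E2)** Let $v$ be a non-start vertex owned by $\beta$. Then $\bot_\beta$ is a $(\mu,c)$-neighbour of $v$ for all $\mu$ and $c$, except when $v$ controls $\mu$ and $c=\mathsf{col}(\mu)$.
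- **(E3)** The vertex $z^c_\beta$ has a $(\triangleright,c)$-edge to $e_\beta$. It has a $(\triangleright,1-c)$-edge to every non-start vertex owned by $\beta$. It has an $(a,c')$-edge to $\bot_\beta$ whenever $(a,c')\ne(\triangleright,c)$.

The edges introduced for $\beta$ involve only $\langle\beta\rangle$ and the vertices owned by $\beta$. The moves controlled by $\langle\beta\gamma\rangle$ depend only on the letter $\gamma$. Hence $J$ is the unfolding of one computable block, with root $\langle\beta\rangle$ and ports $\langle\beta\gamma\rangle$.

The edges have the following property.

$(\dagger)$ The only $(+\triangleright,c)$-neighbour of $z_\beta^c$ is $e_\beta$. If $v$ controls $\mu$, then its only $(\mu,\mathsf{col}(\mu))$-neighbour is the target of its $\mu$-arrow. In particular, a hub has no $(-\mathsf h,1)$-neighbour.

To see this, note that an arrow entering $v$ gives $v$ a neighbour for the inverse move, but in the colour opposite to that move's own colour. Condition (E2) excludes controlled moves in their own colour. Condition (E3) gives non-start vertices neighbours only for $-\triangleright$.

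**Reachable Pairs.** Declare every $(\triangleright,e_\beta)$ *reachable*. If $(\pi,v)$ is reachable, an arrow labelled $\mu$ leads from $v$ to $v'$, and $\mu$ applies to $\pi$, then $(\pi\mu,v')$ is reachable too.

In every reachable pair, the word begins with $\triangleright$ and the vertex is an owned non-start vertex. Traversing a whole path of arrows executes one instruction. So the pairs at hubs that are reachable from $(\triangleright,e_\beta)$ are exactly the $(\triangleright\pi,\langle\beta\#\beta'\rangle)$ for which $(\mathsf i,\varepsilon)$ rewrites to $(\pi,\beta')$.

**Item (1).** Suppose that $M$ halts. Let $\mu_1=+\triangleright$ and $\mu_2=+\mathsf i$. Continue with the labels of the paths for a halting sequence of instructions, and end with $\mu_L=-\mathsf h$.

Let $V_0$ be the set of start vertices and let $V_L=\emptyset$. For $1\le t<L$, let $V_t$ consist of the vertices reached from some $e_\beta$ along arrows labelled $\mu_2,\dots,\mu_t$. The required property follows from $(\dagger)$, using colour $c$ at $z^c_\beta$ and colour $\mathsf{col}(\mu_{t+1})$ elsewhere.

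**Item (2).** Suppose that $M$ does not halt. Let $W$ consist of all reachable pairs, all $(\varepsilon,z^c_\beta)$, and all $(\pi,\bot_\beta)$ with $\pi\ne\varepsilon$. Only start vertices are paired with $\varepsilon$.

Let $(\pi,v)\in W$, with $v$ owned by $\beta$. Let $\mu$ apply to $\pi$, and let $c$ be a colour.

- If $\pi=\varepsilon$, then (E3) provides $\bot_\beta$ as a neighbour, or provides $e_\beta$ with $\mu=+\triangleright$.
- If $\pi\mu=\varepsilon$, then $v$ is a sink or $\mu=-\triangleright$. In both cases (E3) provides $z^{1-c}_\beta$.
- Otherwise (E2) provides $\bot_\beta$, unless $v$ controls $\mu$ and $c=\mathsf{col}(\mu)$. In that case $(\pi,v)$ is reachable. Since $M$ does not halt, it is impossible that $v$ is a hub and $\mu=-\mathsf h$. So $v$ has a $\mu$-arrow, and (E1) leads to a reachable pair.

Hence $W$ is closed. ∎

## B Proof of Lemma 6.2

**Item (1).** Up to repetitions, there are finitely many choices of parts and interfaces. For each choice, (K1) and (K2) form a monadic second-order sentence about graphs with finitely many labels. Satisfiability of such sentences over finite graphs of treewidth at most $k$ is decidable [7].

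**Item (2).** In a tree decomposition of $\mathcal H$ of width at most $k$, replace each vertex by its label. The new bags have size at most $s(k+1)$. By (K1), the bags containing a given element form a subtree. By (K2), each interface lies in a bag. Attach to that bag a decomposition of the corresponding part into guarded bags, through a bag that contains the interface.

**Item (3).** Let $Q'=(\mathbf S,\Sigma',q')$, and apply (G1) and (G2) to $\Sigma'$. Some disjunct $p$ of $q'$ has a homomorphism $h$ to $\bigcup_gC_g$. Let $V=h^{-1}(\mathsf{dom}(D))$, and let $\mathcal H$ be the Gaifman graph of $p$.

Divide the atoms of $p$ into *pieces*. Each atom over $V$ is a piece. For each connected component of $\mathcal H-V$, the atoms that meet it form a piece. Since distinct $C_g$ share no nulls, each piece $P$ is mapped into a single $C_g$. Let $V_P$ be the set of variables of $P$ that lie in $V$. Then $h(V_P)\subseteq g$.

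Let $\sim$ be the least equivalence relation on $V$ that identifies $x,x'\in V_P$ whenever $h(x)=h(x')$, for every piece $P$. The map $h$ is constant on each class $[x]$. For each $P$, take a fresh copy of $U_g$ and rename $h(x)$ to $[x]$ for all $x\in V_P$. This renaming is well defined and injective. Let $D^*$ be the union of the copies.

The homomorphisms $U_g\to D$ combine to give $D^*\to D$. By (G2), each piece maps to the chase of its copy, with $x\mapsto[x]$ on $V_P$. Hence $D^*\models Q'$.

Take the domains of the copies as parts, with interfaces $\{[x]\mid x\in V_P\}$. The restriction of $D^*$ to a part adds to the copy only atoms over its interface, so it is acyclic. Label each $x\in V$ by $\{[x]\}$, and each other variable by the interface of its piece.

Condition (K2) is immediate. For (K1), the vertices whose label contains a given class are the members of that class and the components of $\mathcal H-V$ adjacent to them. They form a connected set, because each pair generating $\sim$ is adjacent, or is adjacent to a common component.

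**Item (4).** We treat each disjunct $p$ separately. All rules that we add have fresh head predicates, so the old relations are unaffected.

An acyclic CQ with a guarded tuple of answer variables can be evaluated by guarded rules without existential quantifiers. Root its decomposition at a bag containing the tuple. For each bag, use one rule that joins a guard of the bag, the atoms within the bag, and the results for its children.

In this way we define a predicate $A_j(\bar g_j)$ for each part, where $\bar g_j$ lists the interface. Since parts share only interface elements, we may replace $p$ by $p^\circ=\bigwedge_jA_j(\bar g_j)$.

Suppose first that $k=1$, so $\mathcal H$ is a forest. Whenever the ends of an edge have labels $\{a\}$ and $\{a'\}$ and $\{a,a'\}$ is an interface, subdivide the edge by a vertex labelled $\{a,a'\}$. After linking the components, we obtain a tree decomposition of $p^\circ$ with guarded bags. So $p^\circ$ is acyclic, and the construction above replaces it by one 0-ary atom.

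Now let $k\ge2$. For each vertex $v$ of $\mathcal H$ with a non-empty label, choose an interface $g\supseteq\chi(v)$. If $|\chi(v)|\ge2$, add the guarded rule
$$p^\circ_{|g}\ \to\ \exists w\bigwedge_{a\in\chi(v)}C_{v,a}(w,a).$$
If $\chi(v)=\{a\}$, add $p^\circ_{|g}\to C_{v,a}(a,a)$ instead. Each $C_{v,a}$ is a partial function in every chase.

The new CQ $p'$ has a variable $w_v$ for each such vertex, and the following atoms.

- For all equal or adjacent $v,v'$ and all $a\in\chi(v)\cap\chi(v')$, it contains $C_{v,a}(w_v,z)$ and $C_{v',a}(w_{v'},z)$, with $z$ fresh.
- Let $g_j$ be an interface that lies in no label of size at least two. By (K2), it is covered by a clique of singleton labels. Then $p'$ contains $A_j(\bar g_j)$, with each $a$ replaced by $w_v$ for a vertex $v$ of this clique labelled $\{a\}$.

The Gaifman graph of $p'$ is obtained from a subgraph of $\mathcal H$ by adding pendant vertices, and paths of length two along edges of $\mathcal H$. Its treewidth is therefore at most $k$.

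A match of $p^\circ$ triggers the new rules and yields a match of $p'$. Conversely, take a match of $p'$. By (K1), the $C_{v,a}$-successor of $w_v$ is the same for all $v$ with $a\in\chi(v)$. Assign this element to $a$. An atom $A_j(\bar g_j)$ that lies within a label $\chi(v)$ of size at least two then holds because of the rule that created $w_v$. Every other atom of $p^\circ$ is checked directly by $p'$. So $p'$ can replace $p^\circ$.

**Item (5).** By the projection rules, every non-empty guarded set of $D$ is exactly the set of elements of an atom of $D^+$. It therefore remains guarded in every restriction of $D^+$ that contains it. Intersect with $Z$ all parts, interfaces and labels, and all bags of the decompositions of the parts.

The elements of each atom of $D^+_{|Z}$ are guarded in $D$, so they lie in a part. If they lie in $B_j$, then either their guard lies in $B_j$ or they are contained in $g_j$. In both cases they lie in a bag of the decomposition of that part. Thus the new parts are acyclic. The remaining conditions of Definition 6.1 are preserved under intersection with $Z$. ∎
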